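# Causal Structure Learning in Polynomially Many Moves: Rapid Mixing Over Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Zig-Zag sampler of Schauer and Wienöbst explores Markov equivalence classes of directed acyclic graphs (DAGs) with the operators of Greedy Equivalence Search (GES). One jump can require scoring exponentially many operators. We give a version that scores two operators per step and leaves the target exactly invariant. For large samples from a Gaussian distribution faithful to a DAG with $n$ vertices and in-degree at most $k$, it mixes from every starting point in $2^k\,\mathrm{poly}(n,\log N)$ steps, where $N$ is the sample size. The sampler does not know $k$, and its state space is unrestricted. The previous rapid mixing theorem for equivalence classes required the model to be sparse under every ordering of the variables, which fails even for binary trees. Our theorem also admits edges at the detection threshold, so the posterior need not concentrate on one class. The factor $2^k$ can be replaced by a smaller graph parameter, which we show is necessary for every sampler that accesses its target through local scores.

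**Keywords:** MCMC; Causal Discovery; Markov Equivalence Classes; Mixing Time.

## 1. Introduction

A DAG describes a joint distribution through the conditional independences it implies. Several DAGs can imply the same ones, so observational data inform us only about a Markov equivalence class (MEC), represented by a completed partially directed acyclic graph (CPDAG). A Bayesian analysis produces a posterior over these classes. In practice that posterior is explored with a Markov chain.

Schauer and Wienöbst (2024) build such a chain, the Causal Zig-Zag, from the Insert and Delete operators of GES (Chickering, 2002) and a momentum variable. They argue that the consistency of GES helps it to locate regions of high posterior probability. Two obstacles separate this argument from an efficiency guarantee.

First, a class can have exponentially many operators. Schauer and Wienöbst can draw one uniformly in polynomial time, but for a posterior they list them all. Drawing blindly risks missing the few useful ones. Second, consistency does not bound the number of moves once insertions and deletions are interleaved. Both obstacles are present when the true DAG is sparse, because the chain may visit dense graphs.

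We remove both obstacles. The contributions are as follows.

1. We define a Causal Zig-Zag with sampled operators and bound its mixing time from the worst start (Theorem 4). For BIC posteriors in large samples, the bound is polynomial for every true DAG of in-degree $O(\log n)$. It is also polynomial, without any degree bound, for DAGs with no v-structures and for DAGs with no triangles. A finite-sample version allows a bounded number of edges at the detection threshold (Corollary 10).
2. We show where a useful deletion can be found in any class that strictly contains the true model (Theorem 5). This is a quantitative form of Meek's conjecture. The proof does not use Chickering's resolution of that conjecture.
3. We show that the chain reaches a class containing the true model in polynomially many steps, for every DAG (Proposition 9).
4. We show that the dependence of our bound on the graph is optimal in the worst case, up to a polynomial factor (Theorem 11).

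As an illustration, take a balanced binary tree directed away from its root. If the leaves are ordered first, every DAG that respects this order and contains the true model has a clique on all the leaves. Earlier mixing theory therefore does not apply, and a class containing such a DAG can have exponentially many operators. Our sampler mixes in polynomial time even when started there.

The results concern samples large enough to detect the dependences of a reference DAG. In particular, they do not cover $N<n$. We also do not claim that momentum improves the order of the mixing time.

## 2. Related work

The closest result is by Zhou and Chang (2023). They prove rapid mixing of a Metropolis–Hastings chain on MECs whose degrees are restricted to $O(\log n)$. They assume that the minimal I-map of the true DAG satisfies this restriction for every variable ordering. They also impose a strong beta-min condition, under which the posterior concentrates on the true class. Their theory allows $N\ll n$. Ours needs neither sparse minimal I-maps nor concentration on one class. The Poincaré inequality in Section 7 adapts their path method, which builds on Yang et al. (2016), and combines it with a bounded perturbation in the manner of Holley and Stroock (1987).

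For estimating a single class, Chickering and Meek (2015) restrict the backward phase of GES to $n^{O(k)}$ operators, given the bound $k$ or a similar one. They generate deletions from maximal cliques, as we do. Constraint-based algorithms need $2^k\mathrm{poly}(n)$ independence tests (Mokhtarian et al., 2021), or $n^{O(\omega)}$ tests, where $\omega$ is the size of the largest undirected clique of the true CPDAG (Franquesa Monés et al., 2026). The constraint-based algorithms choose their tests freely, whereas a local chain must use the operators of whichever class it occupies. Our lower bound hides a separating set in a clique, an idea used for independence tests by Zhang et al. (2024).

The direction-switching rule goes back to Turitsyn et al. (2011). Evaluating it on a random subsample is the idea of Bierkens et al. (2019), who subsample data rather than operators.

## 3. Preliminaries

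**Graphs and notation.** The vertex set $V$ has $n\ge2$ elements. Throughout, $G$ is a reference DAG on $V$, which the sampler does not know. We write $\mathrm{Pa}$ for parents and $\mathrm{An}(X)$ for $X$ together with its ancestors in $G$. Braces around single vertices are omitted.

The moral graph of an ancestral set joins two of its vertices if they are adjacent or have a common child in the set. The d-separation $x\perp_G y\mid S$ holds exactly when $S$ separates $x$ from $y$ in the moral graph of $\mathrm{An}(S\cup\{x,y\})$ (Lauritzen, 1996). Separation in the moral graph of a larger ancestral set is sufficient.

**Markov equivalence classes.** We identify a class $\gamma\in\mathcal M_n$ with its CPDAG and write $\gamma_\star$ for the class of $G$. The vertices adjacent to $u$ in $\gamma$ form the set $\mathrm{Adj}(u)$. The *components* of $\gamma$ are the connected components of its undirected edges. We use three standard facts (Andersson et al., 1997; Chickering, 1995, 2002).

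- **(F1)** Each component $\tau$ induces an undirected chordal graph, which has at most $n$ maximal cliques. Its vertices share one parent set $\mathrm{Pa}(\tau)$. The directed edges order the components acyclically.
- **(F2)** The members of $\gamma$ arise by orienting each component, independently, without cycles or v-structures. Any clique, in any order, can be placed first in its component.
- **(F3)** An edge $x\to y$ of a DAG is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup x$. Reversals of covered edges preserve the class and connect all its members.

Let $A$ be a union of components that is closed under taking parents, contains $\mathrm{Pa}(\tau)$ and is disjoint from $\tau$. For $v\in\tau$,

$$v\perp_\gamma p\mid A\setminus p\qquad\text{if } p\in A\setminus\mathrm{Pa}(\tau),\tag{1}$$

$$v\perp_\gamma p\mid (A\cup\tau)\setminus\{v,p\}\qquad\text{if } p\in (A\cup\tau)\setminus v\text{ is not adjacent to }v.\tag{2}$$

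For (1), place $v$ first in $\tau$. For (2), note that $v$ and $p$ have no common child in $A\cup\tau$ in any member.

We call $\gamma$ an *I-map* if all its d-separations hold in $G$. The skeleton of an I-map contains that of $G$. If the skeletons agree, then $\gamma=\gamma_\star$, because any separating set of two non-adjacent vertices determines which of their common neighbours are colliders.

**Operators.** A *triple* $t=(x,y,S)$ consists of vertices $x\ne y$ and a set $S\subseteq V\setminus\{x,y\}$. It is *null* if $x\perp_G y\mid S$, and *active* otherwise.

The triple is an *insertion* at $\gamma$ if some $H\in\gamma$ has $\mathrm{Pa}_H(y)=S$ and stays acyclic when $x\to y$ is added. It is a *deletion* at $\gamma$ if some $H\in\gamma$ has $\mathrm{Pa}_H(y)=S\cup x$. Adding or removing $x\to y$ gives a class $\gamma+t$ or $\gamma-t$. This class does not depend on $H$, and the two operations are mutually inverse.

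These are the GES operators, indexed by the parent set of $y$. They can be recognised by the criteria of Chickering (2002, Theorems 15 and 17) and applied in linear time (Schauer and Wienöbst, 2024). By (F2), $t$ is a deletion exactly when $S\cup x$ is the union of $\mathrm{Pa}_\gamma(y)$ and a clique of undirected neighbours of $y$.

**Mixing time.** We write $t_{\rm mix}(\varepsilon)$ for the number of steps after which a chain is within total variation distance $\varepsilon$ of stationarity from every start. It satisfies $t_{\rm mix}(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,t_{\rm mix}(1/4)$.

## 4. The Causal Zig-Zag with sampled operators

Let $\pi$ be a positive distribution on $\mathcal M_n$. For each class, fix a member $H_\gamma$, computed by a deterministic maximum cardinality search. A *random subset* of a set is drawn by first choosing its size uniformly, and then choosing a subset of that size uniformly.

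There are two proposals at $\gamma$. Each begins with a uniform pair $(x,y)\in V\times V$.

- **Insertion.** With probability $1/2$, take $S=\mathrm{Pa}_{H_\gamma}(y)$. Otherwise let $S$ be a random subset of $V\setminus\{x,y\}$.
- **Deletion.** Among the maximal cliques of the component of $y$ that contain $y$, draw $C$ uniformly. With probability $1/2$, draw $u\in V$ uniformly and take $B=(C\cap\mathrm{Adj}(u))\setminus\{x,y\}$. Otherwise let $B$ be a random subset of $C\setminus\{x,y\}$. Put $S=(\mathrm{Pa}_\gamma(y)\cup B)\setminus x$.

A proposal is void if it is not an operator of the intended kind. Let $q_\gamma(t)$ be the probability of proposing the operator $t$. A given $j$-element set is chosen as the random subset with probability at least $n^{-j-1}$. Hence every operator satisfies

$$q_\gamma(t)\ge\tfrac12\,n^{-|S|-4}.\tag{3}$$

An operator $t$ leading from $\gamma$ to $\eta$ has acceptance probability

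$$\alpha=\min\Big\{1,\ \frac{\pi(\eta)\,q_\eta(t)}{\pi(\gamma)\,q_\gamma(t)}\Big\}.$$

Void proposals have $\alpha=0$.

The sampler has states $(\gamma,d)$ with $d\in\{+,-\}$. In one step it stays put with probability $1/2$ and reverses $d$ with probability $n^{-2}$. With the remaining probability, which is at least $1/4$, it does the following.

1. Propose an insertion and a deletion, with acceptance probabilities $\alpha_+$ and $\alpha_-$. Draw $U$ uniformly from $[0,1]$.
2. If $U<\alpha_d$, apply the operator of direction $d$ and keep $d$.
3. If $\alpha_d\le U<\alpha_{-d}$, reverse $d$. Otherwise stay put.

A rejection alone therefore does not destroy the momentum. A step takes $O(n^3)$ operations, mostly to sum over $C$ and $u$ in $q$, and two ratios of $\pi$. For a decomposable score, each ratio needs two local scores.

Let $Q(\gamma,\eta)$ be the sum of $q_\gamma(t)\alpha$ over the operators from $\gamma$ to $\eta$. By construction, $\pi(\gamma)Q(\gamma,\eta)=\pi(\eta)Q(\eta,\gamma)$.

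**Lemma 1.** *The distribution $\mu(\gamma,d)=\pi(\gamma)/2$ is stationary.*

*Proof.* Holding and reversing $d$ preserve $\mu$, so consider steps 1–3. The flow out of $(\gamma,d)$ is $\mu(\gamma,d)\,\mathrm E\max(\alpha_+,\alpha_-)$. By the symmetry of $\pi Q$, the flow in from other classes is $\mu(\gamma,d)\,\mathrm E\alpha_{-d}$. The flow in from $(\gamma,-d)$ is $\mu(\gamma,d)\,\mathrm E(\alpha_d-\alpha_{-d})^+$. The two inflows add up to the outflow. ∎

The mixing time is governed by the following configuration in $G$.

**Definition 2.** A *lock of size $s\ge1$* consists of non-adjacent vertices $x,y$, a set $B$ of $s$ parents of $y$, and a set $D$ of $s$ common children of $x$ and $y$, such that all pairs in $B\cup D\cup\{x,y\}$ other than $\{x,y\}$ are adjacent. Let $k$ be the maximum in-degree of $G$ and $s$ its largest lock size. Put

$$\Phi=\binom{k-1}{s},$$

with $s=0$ and $\Phi=1$ if there is no lock.

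The last vertex of a lock has at least $2s+1$ parents, so $2s\le k-1$ whenever a lock exists. We always have $\Phi\le\min(2^k,n^s)$. If $G$ has no v-structures or no triangles, then $\Phi=1$.

Fix a sufficiently large absolute constant $c$ and put $h(t)=n^{|S|+c}$. There are at most $n^{j+2}/j!$ triples with $|S|=j$, so

$$\sum_t\frac1{h(t)}\le e\,n^{2-c}\le\frac1{10}.\tag{4}$$

**Definition 3.** For $b\ge0$, the target $\pi$ is *$(G,b)$-regular* if the following hold.

- **(A1)** $\pi(\gamma+t)\ge h(t)\,\pi(\gamma)$ for every class $\gamma$ and every active insertion $t$ at $\gamma$.
- **(A2)** If successive insertions $t_1,\dots,t_r$ lead from an I-map $\gamma$ to $\eta$, then $\pi(\eta)\prod_i h(t_i)\le e^b\,\pi(\gamma)$.

Condition (A1) says that the dependences of $G$ are detected. Condition (A2) says that further edges are penalised, apart from a total allowance $b$. For $b=0$, both follow from local consistency of the score with a margin. For $b>0$, the target can have several local modes, and $\gamma_\star$ need not be one of them.

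**Theorem 4.** *Let $\pi$ be $(G,b)$-regular, and let $L$ be the maximum of $\log(1/\pi(\gamma))$ over the I-maps $\gamma$. For $\varepsilon\le1/4$,*

$$t_{\rm mix}(\varepsilon)=O\Big(\big[n^6+n^4\,\Phi\,e^b\,(1+L)\big]\log\frac1\varepsilon\Big),$$

*with an absolute implied constant.*

It matters that $L$ involves only I-maps. For a BIC posterior, $L$ grows like $\log N$, whereas the maximum over all classes grows like $N$. The next three sections prove the theorem.

## 5. Finding a deletion without listing operators

**Theorem 5.** *Every I-map $\gamma\ne\gamma_\star$ has a null deletion $t$ with $q_\gamma(t)\ge 1/(2n^4\Phi)$.*

Call a deletion $(x,y,S)$ *guided* if $S\setminus\mathrm{Pa}_\gamma(y)$ is empty or equals $(C\cap\mathrm{Adj}(u))\setminus\{x,y\}$, for some vertex $u$ and some maximal clique $C\ni y$ of a component. A guided deletion is proposed with probability at least $1/(2n^4)$.

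For the rest of this section we may therefore assume that **no guided deletion at $\gamma$ is null**. We first deduce that the directed edges of $\gamma$ agree with $G$. We then find a clique whose relevant vertices have no hidden parents.

**Lemma 6.** *No vertex $v$ is an ancestor in $G$ of a vertex of $\mathrm{Pa}_\gamma(v)$.*

*Proof.* Call such a vertex inverted. Suppose there is one. Choose a component $\tau$ with an inverted vertex $v$ such that the union $A$ of its proper ancestor components contains none. Put $P=\mathrm{Pa}(\tau)$.

Let $M$ be the moral graph of $\mathrm{An}(A)$. It contains $v$. Let $K$ be the connected component of $v$ in $M-A$, and let $\partial\subseteq A$ be the set of neighbours of $K$ in $M$.

*Step 1: $\partial=P$.* If $p\in\partial$, then $v\not\perp_G p\mid A\setminus p$, so $p\in P$ by (1). If some $p\in P$ were missing from $\partial$, then $P\setminus p$ would separate $v$ from $p$ in $M$. The guided deletion $(p,v,P\setminus p)$ would then be null.

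*Step 2: the last parents of $\tau$.* Choose a component $\sigma\subseteq A$ with no child in $A$. Then $Z=P\cap\sigma$ is non-empty. Any two vertices of $P$ are joined through $K$, so they are d-connected in $G$ given the rest of $A$. By (2), applied to $\sigma$ and $A\setminus\sigma$, each vertex of $Z$ is adjacent in $\gamma$ to all other vertices of $P$. Thus $Z$ is a clique and $P\setminus Z\subseteq\mathrm{Pa}(\sigma)$.

This inclusion is strict. Otherwise, take a member of $\gamma$ with $Z$ first in $\sigma$ and $v$ first in $\tau$. The edge from the last vertex of $Z$ to $v$ would be covered, although it is directed in $\gamma$. So there is a vertex $x\in\mathrm{Pa}(\sigma)\setminus P$.

*Step 3: a guided null deletion.* Choose $y\in Z$ with no proper $G$-descendant in $Z$. Since $y$ is not inverted, it has no proper descendant in $Z\cup\mathrm{Pa}(\sigma)\supseteq P$. Every vertex of $K$ is an ancestor of $P$, because a directed path from it to $A$ first enters $A$ in $\partial$. Hence $y$ has no descendant in $K$ either.

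By Step 1, $y$ has a neighbour $w\in K$ in $M$. A common child of $y$ and $w$ in $\mathrm{An}(A)$ would lie in $K\cup P$, which is impossible. Therefore $w\to y$ in $G$. The other parents of $y$ are adjacent to $w$ in $M$, so $\mathrm{Pa}_G(y)\subseteq K\cup P$.

Now consider the moral graph of $\mathrm{An}(Z\cup\mathrm{Pa}(\sigma))$, a subgraph of $M$. Here $y$ has no child, so its only neighbours are its parents. Every path leaving $K\cup y$ therefore meets $P\setminus y$. It follows that

$$\big(x,\ y,\ (\mathrm{Pa}(\sigma)\setminus x)\cup(Z\setminus y)\big)$$

is null. It is a deletion because $Z$ is a clique. It is guided because $Z=C\cap\mathrm{Adj}(v)$ for any maximal clique $C\supseteq Z$ of $\sigma$. This is a contradiction. ∎

By Lemma 6, each edge of $G$ between different components has the same direction in $\gamma$. Number the vertices $1,\dots,n$ in a topological order of $G$ in which the components are consecutive and follow the directed edges of $\gamma$. For $v\in\tau$,

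$$\mathrm{Pa}_G(v)\subseteq\mathrm{Pa}(\tau)\cup\tau,\qquad \mathrm{Pa}_G(v)\cap\tau\text{ is a clique of }\gamma.\tag{5}$$

The second assertion follows from (2), since conditioning on $v$ connects its parents.

Let $C$ be a maximal clique of a component $\tau$, and put $P=\mathrm{Pa}(\tau)$. Call $v\in C$ *deficient in $C$* if some earlier vertex of $P\cup C$ is not a parent of $v$ in $G$. As $\gamma$ has an edge that $G$ lacks, some $\tau$ has a maximal clique with a deficient vertex. Fix this $\tau$. Among its maximal cliques with a deficient vertex, choose $C$ to maximise $\sum_{v\in C}2^{-v}$. Let $y$ be the first deficient vertex of $C$.

**Lemma 7.** *Every $v\in C$ with $v\ge y$ satisfies $\mathrm{Pa}_G(v)\subseteq P\cup C$.*

*Proof.* Suppose such a $v$ has a parent in $\tau\setminus C$. Let $K$ be the connected component of that parent in the subgraph of $\gamma$ induced by $(\mathrm{An}(C)\cap\tau)\setminus C$. Let $\partial$ be the set of neighbours of $K$ in $C$, and put $z=\max\partial$. Then $z\ge v\ge y$.

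A directed path in $G$ from $K$ to $C$ stays in $\tau$, and so stays in $K$ until it reaches $\partial$. Hence all of $K$ precedes $z$.

Some $u\in K$ satisfies $C\cap\mathrm{Adj}(u)=\partial$. To see this, take $u\in K$ with the most neighbours in $\partial$, and suppose it misses $p\in\partial$. Take a shortest path from $u$ to $p$ through $K$. Each neighbour of $u$ in $\partial$ is adjacent to both ends of this chordless path, and by chordality to all its vertices. The vertex before $p$ then has more neighbours in $\partial$ than $u$, a contradiction.

Consider the moral graph of any ancestral subset of $\mathrm{An}(P\cup C)$. By (5), the neighbours there of a vertex of $K$ lie in $K\cup\partial\cup P$. Put $S=P\cup(\partial\setminus z)$. There are three cases.

*Case 1: $z$ has no $G$-parent in $K$.* In $\mathrm{An}(S\cup\{u,z\})$ the vertex $z$ is last, so it has no child and no moral neighbour in $K$. Thus $S$ separates $u$ from $z$. Since $\partial\cup u$ is a clique, $(u,z,S)$ is a guided null deletion.

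*Case 2: $z$ has a $G$-parent in $K$, and some $x\in C\setminus\partial$ precedes $z$.* By (5), $\mathrm{Pa}_G(z)\subseteq K\cup S$. In $\mathrm{An}(S\cup\{x,z\})$ the vertex $z$ again has no child. Thus $S$ separates $K\cup z$ from $x$, and $(x,z,S)$ is a guided null deletion.

*Case 3: neither of the above holds.* Then $\partial=\{w\in C:w\le z\}$. Take a maximal clique $C'\supseteq\partial\cup u$. The vertex $y$ is deficient in $C'$. Since $u<z$, we have $2^{-u}>\sum_{w>z}2^{-w}$, so $C'$ has greater weight than $C$.

Each case gives a contradiction. ∎

*Proof of Theorem 5.* Let $y'$ be the last deficient vertex of $C$. Choose $x<y$ and $x'<y'$ in $P\cup C$ with $x\notin\mathrm{Pa}_G(y)$ and $x'\notin\mathrm{Pa}_G(y')$. Put

$$B=\mathrm{Pa}_G(y)\cap C,\qquad D=\{w\in C:w>y'\},$$

and consider the deletions

$$t=\big(x,y,(P\cup B)\setminus x\big),\qquad t'=\big(x',y',(P\cup\{w\in C:w<y'\})\setminus x'\big).$$

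By Lemma 7, the conditioning set of $t$ contains $\mathrm{Pa}_G(y)$. Both this set and $x$ precede $y$, so $t$ is null. The same argument shows that $t'$ is null.

The random-subset branch of the deletion proposal gives

$$q_\gamma(t)\ge\frac1{2n^4}\binom{|C\setminus\{x,y\}|}{|B|}^{-1},\qquad q_\gamma(t')\ge\frac1{2n^4}\binom{|C\setminus\{x',y'\}|}{|D|}^{-1}.$$

If $B$ or $D$ is empty, we are done. Otherwise the last vertex of $C$ is not deficient, so $|P\cup C|\le k+1$. Both upper entries of the binomial coefficients are then at most $k-1$.

No vertex of $C$ before $y$ or after $y'$ is deficient. Hence, in $G$, the set $B\cup x$ is a clique, and $D$ is a clique of common children of $B\cup\{x,y\}$. So $G$ has a lock of size $\min(|B|,|D|)$, and this minimum is at most $s$. Since $2s\le k-1$, one of the two binomial coefficients is at most $\binom{k-1}{s}$. ∎

## 6. Reaching a model that contains the truth

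The posterior is a poor measure of progress, because its logarithm varies on the scale $N$. But whether a triple is active depends only on $G$. We can therefore measure progress with a distribution of our own choosing that has the same graph. It need not resemble the data.

**Lemma 8.** *There are a function $\Delta:\mathcal M_n\to[0,n\log9]$ and numbers $\rho_t\in(-1,1)$ with the following properties.*

1. *$\rho_t=0$ for null triples, and $\rho_t^2\ge e^{-O(n^2)}$ for active triples.*
2. *$\Delta(\gamma)=0$ exactly when $\gamma$ is an I-map.*
3. *$\Delta(\gamma)-\Delta(\gamma+t)=-\log(1-\rho_t^2)\ge\rho_t^2$ for every insertion $t$.*
4. *$\Delta(\gamma)\le81\sum\rho_t^2$, where the sum is over insertions of the form $(x,y,\mathrm{Pa}_{H_\gamma}(y))$.*

*Proof.* Put weights on the edges of $G$ and collect them in a matrix $\Theta$. Let $X$ solve $X=\Theta X+\epsilon$ with standard Gaussian noise. Its precision matrix is $\Omega=(I-\Theta)^\top(I-\Theta)$. Let $\rho_t$ be the partial correlation of $X_x$ and $X_y$ given $X_S$. With $J=V\setminus(S\cup\{x,y\})$,

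$$\rho_t^2=\frac{(\det\Omega_{J\cup x,\,J\cup y})^2}{\det\Omega_{J\cup x,\,J\cup x}\ \det\Omega_{J\cup y,\,J\cup y}}.$$

The determinant in the numerator is an integer polynomial of degree at most $2n$ in the weights. It vanishes identically exactly when $t$ is null (Spirtes et al., 2000).

Draw the weights independently and uniformly from $\{1,\dots,R\}/(2nR)$, where $R=n^32^n$. A non-zero polynomial of this degree vanishes with probability at most $2n/R$ (Schwartz, 1980). There are fewer than $n^22^{n-2}$ triples, so some choice of weights is faithful to $G$. Fix it.

We have $\|\Theta\|\le1/2$, so the eigenvalues of $\Omega$ lie in $[1/4,9/4]$. Every non-zero minor has modulus at least $(2nR)^{-2n}$. This proves (1).

For $H\in\gamma$, define

$$\Delta(\gamma)=\sum_y\log\mathrm{Var}(X_y\mid X_{\mathrm{Pa}_H(y)})+\log\det\Omega .$$

Covered reversals leave this unchanged, so it is well defined, and (3) is immediate. Let $\mathrm{Pre}(y)$ denote the predecessors of $y$ in a topological order of $H$. Then

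$$\Delta(\gamma)=\sum_y\log\frac{\mathrm{Var}(X_y\mid X_{\mathrm{Pa}_H(y)})}{\mathrm{Var}(X_y\mid X_{\mathrm{Pre}(y)})}.$$

Every conditional covariance matrix has its eigenvalues in $[4/9,4]$, so each term lies in $[0,\log9]$. All terms vanish exactly when $X$ is Markov to $H$. By faithfulness, this proves (2).

For (4), we use an eigenvalue bound familiar from forward regression (Das and Kempe, 2011). Take $H=H_\gamma$ and $S=\mathrm{Pa}_H(y)$. Let $a$ be the vector of conditional covariances given $X_S$ between $X_y$ and the $X_x$ with $x\in\mathrm{Pre}(y)\setminus S$. Then $\|a\|^2\le16\sum_x\rho_{(x,y,S)}^2$. The two variances in the term for $y$ differ by at most $\frac94\|a\|^2$. That term is therefore at most $(\frac94)^2\|a\|^2\le81\sum_x\rho^2_{(x,y,S)}$. ∎

In particular, insertions at I-maps are null. Insertions and null deletions both take I-maps to I-maps.

**Proposition 9.** *Under (A1), from any start the sampler visits an I-map within $T_1=O(n^6)$ steps with probability at least $7/8$.*

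*Proof.* Let $Y_i$ be the value of $\Delta$ after $i$ steps if no active deletion has yet been applied, and $0$ otherwise. By Lemma 8(3), $Y_i$ never increases.

From $(\gamma,d)$, the next state is $(\gamma,+)$ with probability at least $n^{-2}$. By (3) and (A1), a proposed active insertion has $\alpha=1$. So in the step after that, each active insertion in Lemma 8(4) is applied with probability at least $1/(8n^2)$. Hence

$$\mathrm E\,Y_{i+2}\le\Big(1-\frac1{648\,n^4}\Big)\mathrm E\,Y_i .$$

By Lemma 8, a positive value of $\Delta$ lies between $e^{-O(n^2)}$ and $n\log9$. Markov's inequality gives $\Pr(Y_{T_1}>0)\le1/16$ for some $T_1=O(n^6)$ that does not depend on $c$.

By (A1), a given active deletion $t$ is applied in one step with probability at most $\pi(\gamma-t)/\pi(\gamma)\le1/h(t)$. By (4), the probability of any active deletion within $T_1$ steps is at most $T_1e\,n^{2-c}$. This is at most $1/16$ when $c$ is large enough. ∎

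## 7. Rapid mixing

*Proof of Theorem 4.* We replace $\pi$ by a unimodal envelope, derive a Poincaré inequality, and transfer it to the chain with momentum.

*Step 1: the envelope.* For an I-map $\gamma$, put

$$\bar\pi(\gamma)=\max\ \pi(\eta)\prod_{i=1}^r h(t_i),$$

where the maximum is over all sequences of $r\ge0$ insertions starting at $\gamma$, and $\eta$ is the class reached. For other classes put $\bar\pi=\pi$. By (A2), $\pi\le\bar\pi\le e^b\pi$.

For each $\gamma\ne\gamma_\star$, choose an operator $t_\gamma$, and let $g(\gamma)$ be its result. At an I-map, take the deletion from Theorem 5. Elsewhere take an active insertion from Lemma 8(4). In both cases,

$$q_\gamma(t_\gamma)\ge\frac1{2n^4\Phi},\qquad\bar\pi(g(\gamma))\ge h(t_\gamma)\,\bar\pi(\gamma).\tag{6}$$

For an insertion, the second inequality follows from (A1). For a deletion, it follows by putting $t_\gamma$ in front of the sequence that attains $\bar\pi(\gamma)$.

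The class $\gamma$ is determined by $g(\gamma)$ and $t_\gamma$. So (4) gives

$$\sum_{\gamma:\,g(\gamma)=\eta}\bar\pi(\gamma)\le\tfrac14\,\bar\pi(\eta).\tag{7}$$

Summing over $\eta$ shows that $\bar\pi(\gamma_\star)\ge\frac34\sum_\eta\bar\pi(\eta)\ge\frac34$. Hence

$$\pi(\gamma_\star)\ge\tfrac34e^{-b}.\tag{8}$$

*Step 2: a Poincaré inequality.* Let $f(\gamma_\star)=0$, and write $\|f\|^2=\sum_{\gamma\ne\gamma_\star}\bar\pi(\gamma)f(\gamma)^2$. By (7), $\|f\circ g\|\le\frac12\|f\|$. The triangle inequality then gives $\|f\|\le2\|f-f\circ g\|$. By (3) and (6),

$$\pi(\gamma)Q(\gamma,g(\gamma))\ge\min\big\{\pi(\gamma)q_\gamma(t_\gamma),\ \pi(g(\gamma))\,q_{g(\gamma)}(t_\gamma)\big\}\ge\frac{\bar\pi(\gamma)}{2n^4\Phi e^b}.$$

The pairs $\{\gamma,g(\gamma)\}$ are distinct, because $\bar\pi$ increases along $g$. Also $\mathrm{Var}_\pi f\le\|f\|^2$. With $\Gamma=8n^4\Phi e^b$, we obtain

$$\mathrm{Var}_\pi f\le\Gamma\sum_{\{\gamma,\eta\}}\pi(\gamma)Q(\gamma,\eta)\,\big(f(\gamma)-f(\eta)\big)^2 .\tag{9}$$

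Adding a constant changes neither side, so (9) holds for all $f$.

*Step 3: momentum.* Let $\mathcal P$ be the kernel of the sampler, with Dirichlet form $\mathcal E(F)=\langle F,(I-\mathcal P)F\rangle_\mu$. Write $F_\pm=F(\cdot,\pm)$. Each pair $\{\gamma,\eta\}$ is crossed upwards with $d=+$ and downwards with $d=-$. Each crossing has stationary flow at least $\pi(\gamma)Q(\gamma,\eta)/8$. By (9),

$$\mathcal E(F)\ge\frac{\mathrm{Var}_\pi F_++\mathrm{Var}_\pi F_-}{16\Gamma}+\frac{\mathrm E_\pi(F_+-F_-)^2}{2n^2}.$$

On the other hand,

$$\mathrm{Var}_\mu F=\tfrac12(\mathrm{Var}_\pi F_++\mathrm{Var}_\pi F_-)+\tfrac14(\mathrm E_\pi F_+-\mathrm E_\pi F_-)^2 .$$

Hence $\mathrm{Var}_\mu F\le8\Gamma\,\mathcal E(F)$.

We finish with the standard argument for lazy non-reversible chains (Fill, 1991). The adjoint $\mathcal P^*$ has the same Dirichlet form, and $2\mathcal P^*-I$ is a contraction of $L^2(\mu)$. Therefore $\|\mathcal P^*F\|_\mu^2\le\|F\|_\mu^2-\mathcal E(F)$. Applying this to centred densities gives

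$$4\,\big\|\mathcal P^i((\gamma,d),\cdot)-\mu\big\|_{\rm TV}^2\le\frac2{\pi(\gamma)}\,e^{-i/(8\Gamma)}.$$

If $\gamma$ is an I-map, the distance is at most $1/8$ for all $i\ge T_2=\lceil8\Gamma(L+4)\rceil$. Proposition 9 and the strong Markov property give $t_{\rm mix}(1/4)\le T_1+T_2$. ∎

## 8. Gaussian posteriors

Let $\ell(\gamma)$ be the maximised centred Gaussian log-likelihood of $N$ independent observations. Let $m(\gamma)$ be the number of edges. For $\kappa,a\ge0$, consider

$$\pi(\gamma)\propto\exp\Big\{\ell(\gamma)-\kappa\,m(\gamma)-a\log n\sum_v\binom{|\mathrm{Pa}_H(v)|+1}{2}\Big\},\qquad H\in\gamma.$$

The last term is a sparsity prior. It depends only on the class, because a covered reversal exchanges two in-degrees. The choice $a=0$, $\kappa=\frac12\log N$ gives the exponentiated BIC score.

**Corollary 10.** *Let $p$ be a centred Gaussian density that is Markov and faithful to $G$.*

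1. *Suppose the data come from $p$ and $\pi$ is the BIC target. With probability tending to one as $N\to\infty$,*
$$t_{\rm mix}(1/4)=O(n^6\,\Phi\log N).$$
2. *There are absolute constants $a$ and $C_0$ with the following property. Suppose every non-zero partial correlation of $p$ has modulus at least $\lambda\in(0,1]$. Let the data come from any density $p'$, let $\delta\in(0,1)$, and put*
$$\nu=N\log\int\frac{p'^2}{p},\qquad u=\nu+2\log\frac2\delta .$$
*If $N\ge C_0\big(u^2+(n\log n+\kappa+u)/\lambda^2\big)$, then with probability at least $1-\delta$,*
$$t_{\rm mix}(1/4)=O\big(n^6(\kappa+n\log n)\,\Phi\,e^{C_0u}\big).$$

The proof is in the appendix.

Part 2 covers weak edges. Adding $r$ edges with coefficients $O(\sqrt{\log n/N})$ to a well-conditioned model gives $\nu=O(r\log n)$. For bounded $r$, the bound grows only by a polynomial factor. This holds whether the data support these edges, reject them or leave them undecided.

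A small $\lambda$ demands a large sample. For a Gaussian tree, $\lambda$ can be taken to be the smallest modulus of an edge partial correlation given all other variables, raised to the power of the diameter. Polynomially many observations therefore suffice for the binary tree of Section 1, when these correlations are bounded away from zero. For graphs with long paths, $N$ may have to be exponential in $n$. Even then, with $p'=p$ and $\kappa=\frac12\log N$, the mixing bound depends on $N$ only through $\log N$.

## 9. The cost of a lock

A target is *decomposable* if $\log\pi$ is, up to a constant, a sum of local scores of the pairs $(v,\mathrm{Pa}_H(v))$. The next theorem concerns general targets of this kind, not specifically Gaussian posteriors.

**Theorem 11.** *Let $s\ge1$, $k\ge2s+1$ and $n=k+1$. There is a family of decomposable targets with $L=O(n\log n)$, each $(G,0)$-regular for a DAG $G$ of maximum in-degree $k$ and largest lock size $s$, with the following property. Any algorithm that samples within total variation distance $1/4$ of each target, and accesses it only through local scores, needs at least $(\Phi-2)/4$ evaluations in the worst case.*

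*Proof.* Let $B$ be one of the $\Phi$ subsets of $V\setminus\{1,2\}$ of size $s$. Take a complete DAG that lists $B$ first, then $1$ and $2$, then the other vertices. Remove the edge $1\to2$ to obtain $G_B$. This DAG has the required parameters, and its only d-separation is $1\perp2\mid B$.

Define $\psi$ on subsets of $V$ to be $-1$ at $B$ and $B\cup\{1,2\}$, $+1$ at $B\cup1$ and $B\cup2$, and $0$ elsewhere. With $\theta=(n+c)\log n$, put

$$f(X)=\theta\Big(3\binom{|X|}2+\psi(X)\Big).$$

Give the pair $(v,X)$ the local score $f(X\cup v)-f(X)$. By (F3), this defines a target on $\mathcal M_n$. An insertion $(x,y,S)$ changes $\log\pi$ by

$$f(S\cup\{x,y\})-f(S\cup x)-f(S\cup y)+f(S).$$

For a null triple this equals $-\theta$. For any other triple, at most two of the four sets lie in the support of $\psi$, so the change is at least $\theta$. The target is therefore $(G_B,0)$-regular. By (8), it gives the class of $G_B$ mass at least $3/4$. The only other I-map is the complete class, so $L=O(n\log n)$.

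Choose $B$ uniformly, and suppose the algorithm makes at most $j$ evaluations. Run it with the same random bits against the score with $\psi=0$. The two runs agree unless one of at most $2j$ sets $X$ satisfies $X\setminus\{1,2\}=B$. The run with $\psi=0$ does not depend on $B$. So the algorithm outputs the class of $G_B$ with probability at most $(2j+1)/\Phi$. Its accuracy requires this probability to be at least $1/2$. ∎

For $s=\lfloor(k-1)/2\rfloor$ we have $\Phi\ge2^{k-1}/k$. Thus the base $2$ in the factor $2^k$ cannot be lowered.

## 10. Conclusions

Local moves between equivalence classes suffice for polynomial-time posterior sampling when the true DAG has few parents per vertex and its dependences are detectable. The chain needs no restriction of its state space, no warm start and no list of operators. For $(G,0)$-regular decomposable targets, its worst-case cost matches that of the best possible score-based sampler, up to a factor polynomial in $n$ and $L$.

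We have not optimised the polynomial factors. It remains open whether comparable guarantees hold for $N\ll n$, or with a number of weak edges that grows with $n$.

## Appendix A. Remaining proofs

*Proof of Corollary 10.* Let $\hat\rho_t$ be the sample partial correlation, and put $w_t=(|S|+1)\log n$. Then $w_t\le\log h(t)\le c\,w_t$. An insertion $t$ changes $\log\pi$ by

$$-\tfrac N2\log(1-\hat\rho_t^2)-\kappa-a\,w_t.\tag{10}$$

By Theorem 5, each I-map is reached from $\gamma_\star$ by at most $\binom n2$ insertions. The first term of (10) is non-negative. So if $\pi$ is $(G,b)$-regular, (8) gives

$$L\le1+b+n^2(\kappa+a\,n\log n).$$

By Theorem 4, it remains to prove regularity, with $b=0$ in part 1 and $b=O(u)$ in part 2.

*Part 1.* For an active triple, $\hat\rho_t^2$ has a positive limit, so (10) tends to $+\infty$ in probability. For a null triple, $N\hat\rho_t^2$ is bounded in probability, so (10) tends to $-\infty$. There are finitely many triples, and insertions at I-maps are null. Hence (A1) and (A2) hold with $b=0$, with probability tending to one.

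*Part 2.* Take $a=578c$. We show that, for data from $p$, the target is $(G,288u)$-regular except on an event of probability at most $3e^{-u}$. By Cauchy–Schwarz, this event has probability at most $(3e^{\nu-u})^{1/2}\le\delta$ for data from $p'$. So assume from now on that the data come from $p$.

*Active triples.* The statistic $\hat\rho_t$ is distributed as a bivariate Gaussian sample correlation from $N-|S|$ observations. By Bernstein's inequality, it deviates from its population value by more than $\lambda/2$ with probability at most $6e^{-c'N\lambda^2}$, for an absolute $c'>0$. Take a union bound over the fewer than $n^22^n$ triples. Except with probability $e^{-u}$, (10) is at least

$$N\lambda^2/8-\kappa-a\,w_t\ge\log h(t)$$

for every active $t$, provided $C_0$ is large. This is (A1).

*Linearising null triples.* For a null triple $t$, let $\xi_t$ and $\zeta_t$ be the standardised population residuals of $X_x$ and $X_y$ given $X_S$. Their sample vectors $\boldsymbol\xi,\boldsymbol\zeta\in\mathbb R^N$ are independent standard Gaussian vectors, and are independent of the observations of $X_S$. Let $\Pi$ be the projection onto the span of those observations. Then

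$$\hat\rho_t=\frac{\langle\boldsymbol\xi,\boldsymbol\zeta\rangle-\langle\Pi\boldsymbol\xi,\Pi\boldsymbol\zeta\rangle}{\|(I-\Pi)\boldsymbol\xi\|\,\|(I-\Pi)\boldsymbol\zeta\|}.$$

Apply chi-squared tail bounds and a union bound using (4). Except with probability $e^{-u}$, two things hold for every null $t$. Both squared norms in the denominator are at least $N/2$, and $\|\Pi\boldsymbol\xi\|^2$ and $\|\Pi\boldsymbol\zeta\|^2$ are $O(w_t+u)$. With $Z_t=\langle\boldsymbol\xi,\boldsymbol\zeta\rangle/\sqrt N$, it follows that

$$N\hat\rho_t^2\le8Z_t^2+O\big((w_t+u)^2/N\big)\le8Z_t^2+w_t.\tag{11}$$

*Orthogonality.* Let $H$ be a member of an I-map, and let $e_v$ be the standardised residual of $X_v$ given its parents in $H$. The score space of the Gaussian model of $H$ at $p$ is spanned by the variables $e_v^2-1$ and $e_vX_j$ with $j\in\mathrm{Pa}_H(v)$. It depends only on the class, since equivalent DAGs define the same smooth model.

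An insertion $t=(x,y,S)$ enlarges this space by $\xi_t\zeta_t$, where $\zeta_t=e_y$. This product is orthogonal to the old generators at $y$, because $\xi_t$ is centred and independent of $(X_S,e_y)$. It is orthogonal to the generators at $v\ne y$, by conditioning on the predecessors of the later of $v$ and $y$ in a topological order of the enlarged DAG. So along any sequence of insertions $t_1,\dots,t_r$ from an I-map, the products $\xi_{t_i}\zeta_{t_i}$ are orthonormal.

*A bound for all sequences.* For a unit vector $\beta\in\mathbb R^r$, the variable $\sum_i\beta_iZ_{t_i}$ is a normalised sum of $N$ independent centred Gaussian quadratic forms of variance one. The standard tail bound for such forms says that it exceeds $\sqrt{2z}+z\sqrt{2/N}$ with probability at most $e^{-z}$. For $z\le N$ this threshold is at most $3\sqrt z$. A $\frac12$-net of the unit sphere of size at most $5^r$ gives

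$$\Pr\Big(\sum_iZ_{t_i}^2>36z\Big)\le5^re^{-z}\qquad(z\le N).$$

Take $z=u+W$, where $W=\sum_i\log h(t_i)$. The event depends only on the list of triples, and not on the starting class. By (4), its probability summed over all lists is at most $e^{-u}\sum_{r\ge1}2^{-r}=e^{-u}$. Outside these events, $\sum_iZ_{t_i}^2\le36(u+W)$ for every sequence with $u+W\le N$.

Cut an arbitrary sequence into consecutive blocks, closing a block as soon as its weight $W$ reaches $u$. Each block has weight at most $u+(n+c)\log n\le N-u$. Every block except possibly the last has weight at least $u$. Adding the bounds for the blocks gives, for every sequence,

$$\sum_iZ_{t_i}^2\le36u+72W.\tag{12}$$

Applied to a single insertion, (11) and (12) give $\hat\rho_t^2\le1/2$. The first term of (10) is then at most $N\hat\rho_t^2$. So the likelihood gain along any sequence is at most $288u+577W$, while the penalty is at least $a\sum_iw_{t_i}\ge578W$. This is (A2) with $b=288u$. ∎
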